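# Shift lengths and unavoidable personnel reallocation in round-the-clock flexible call centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a flexible call center whose staffing levels vary around a constant nominal value and change by at most $\Delta$ agents per period. Unlike in the two-stage robust model, each shift is staffed when it starts. It may start in any period, and its length is taken from a given menu. If the range of the deviations is not too narrow and the center is large enough, the worst-case long-run reallocation cost depends on the menu only through the greatest common divisor $g$ of the lengths, and knowing the future does not reduce it. We give this cost in closed form; it is zero exactly when $g=1$. For $g=1$ we determine the least staffing level above which a manager who knows the future never has to reallocate agents. It equals $\Delta$ times an invariant of the numerical semigroup generated by the lengths. Without such knowledge, 47 times this level suffices for every menu with $g=1$. We also determine the level required by affine policies. It can be larger by a factor of order $\log p$, and no more, where $p\ge2$ is the shortest length.

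*Keywords:* Call center optimization; Shift scheduling; Multistage robust optimization; Affine policies; Numerical semigroups

## 1. Introduction

The number of agents that a call center needs changes every few minutes, whereas agents are engaged for several hours. In a flexible call center the mismatch is absorbed by moving personnel between front and back office, at a cost. Mattia, Rossi, Servilio and Smriglio [15] model this practice as a two-stage robust program, in which shifts are fixed first and reallocation follows. They describe correlation by a bound $\Delta$ on the difference between the deviations of consecutive periods. Their application uses a short menu of shifts, lasting 4, 6 or 8 hours.

Correlation also carries information, and schedules can be revised during the day to exploit it. Heuristics for this purpose are developed in [16] and stochastic programs in [10]. In [8] workers are hired over time against an adversarial target demand. In [14] schedules are compared with a benchmark that ignores shift lengths. On the methodological side, uncertainty sets bounding pairwise differences are studied in [11], and the control of capacitated networks under bounded demands in [7]. Multistage robust problems are commonly restricted to affine policies [4]. These are optimal for a class of one-dimensional systems [6] but can be far from optimal in general [5].

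This paper starts from the observation that reallocation in [15] has two causes: shifts are decided early, and shifts are long. We remove the first cause and ask what is left. *If every shift can be staffed at the moment it starts, how much reallocation does the menu still force, and how much of it is due to not knowing the future?* To our knowledge this question has not been considered.

We answer it for a center that operates around the clock, with constant nominal level and constant unit costs. Let $g$ be the greatest common divisor of the shift lengths and $p$ the shortest length. Call the lowest possible staffing level the *floor*.

- If the deviations have a range of at least $\Delta\lfloor g/2\rfloor$ and the floor is large enough, the worst-case long-run cost per period is $\kappa\Delta$, with or without foresight. The coefficient $\kappa$ is explicit and depends only on $g$ and the unit costs (Theorem 17).
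- If $g=1$, a manager with foresight can always avoid reallocation if and only if the floor is at least $\Delta\beta$. Here $\beta$ measures how far an ideal of the semigroup generated by the lengths can be from a half-line (Theorem 6).
- If $g=1$, a floor of $47\Delta\beta$ suffices without foresight, using integer numbers of agents (Corollary 10). The factor does not depend on the menu.
- Affine policies admit no such factor. For $g=1$ we compute the floor they need (Theorem 12), and show that its worst ratio to $\Delta\beta$ is of order $\log p$ (Theorem 13).

The third result rests on an expansion property of the cyclic group of order $p$. Its proof borrows from additive combinatorics the use of translates of an extremal set [13] and of a set with minimum growth ratio [18]. The property is analogous to E. Milman's theorem that, under convexity, weak concentration implies an isoperimetric inequality [17]. The fourth result parallels the logarithmic gap between oblivious and dynamic routing in network design [12], which also uses expanders.

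Section 2 introduces the model. Sections 3, 4 and 5 treat clairvoyant, online and affine policies for $g=1$. Section 6 deals with arbitrary $g$. Section 7 compares some menus, and Section 8 concludes.

## 2. Intraday shift scheduling

Intervals of time are sets of integers. The horizon is $T=\{1,\dots,m\}$. A *menu* is a finite non-empty set $L$ of positive integers, with $p=\min L$, $M=\max L$ and $g=\gcd L$. The set $J$ of shifts consists of all intervals $j=[f_j,f_j+\ell_j)$, with $\ell_j\in L$, that meet $T$. Shifts may extend beyond $T$, which is a window of a continuous operation.

If $x_j$ agents work shift $j$, the coverage of period $t$ is $s_t=\sum_{j\ni t}x_j$. As in [15], the reallocation cost for staffing levels $\mathbf b$ is

$$R_{\mathbf{xb}}=\sum_{t\in T}\phi(b_t-s_t),\qquad \phi(v)=\max\{w^uv,\,-w^ov\},$$

where $w^u,w^o>0$ are the unit costs of understaffing and overstaffing. We use the correlated uncertainty set of [15] with constant data:

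$$U_\Delta=\{\mathbf b\in\mathbb Z^m:\ |b_t-\tilde b|\le D\ \ (t\in T),\quad |b_t-b_{t-1}|\le\Delta\ \ (t\ge2)\}.$$

Here $D$ and $\Delta$ are positive integers, and the *floor* $B=\tilde b-D$ is a non-negative integer. We put $b_t=b_1$ for $t\le0$ and write $\xi_t=b_t-b_{t-1}$.

**Definition 1.** A *clairvoyant policy* is any map $\mathbf x:U_\Delta\to\mathbb Z_+^J$. It is *online* if each $x_j$ depends only on $b_1,\dots,b_{\max\{f_j,1\}}$, and *two-stage* if it is constant. An *affine policy* is an affine map $U_\Delta\to\mathbb R_+^J$ satisfying the online condition. A policy is *exact* if its coverage equals $\mathbf b$ for every $\mathbf b\in U_\Delta$.

Only affine policies may use fractional agents. Let $W^{\rm cl}\le W^{\rm on}\le W^{\rm ts}$ be the least worst-case reallocation costs of clairvoyant, online and two-stage policies. The last one grows with $D$, whatever the menu and the correlation.

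**Property 2.** $W^{\rm ts}\ge 2mD\,w^uw^o/(w^u+w^o)$.

**Proof.** The constant realizations $\tilde b+D$ and $\tilde b-D$ cost at least $\sum_t w^u(\tilde b+D-s_t)$ and $\sum_t w^o(s_t-\tilde b+D)$. Average these bounds with weights proportional to $w^o$ and $w^u$. □

**Definition 3.** Fix $L$ and $\Delta$. A floor $B$ is *sufficient* for a class of policies if, for all $D$ and $m$, the class contains an exact policy. The least sufficient floors for clairvoyant, online and affine policies are denoted by $B^{\rm cl}$, $B^{\rm on}$ and $B^{\rm af}$.

A chain of consecutive shifts adds one agent to every period. Hence every floor above a sufficient one is sufficient.

## 3. Clairvoyant policies

In Sections 3–5 we assume $g=1$. Let $S$ be the set of non-negative integer combinations of the lengths. It is a numerical semigroup, and so contains all but finitely many non-negative integers [19].

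**Definition 4.** An *ideal* is a set $I\subseteq\mathbb Z$, different from $\emptyset$ and $\mathbb Z$, such that $I+L\subseteq I$. The *roughness* of the menu is

$$\beta=\beta(L)=\max_{I\text{ ideal}}\ \min_{\tau\in\mathbb Z}\ \big|I\,\triangle\,[\tau,\infty)\big|,$$

where $\triangle$ denotes symmetric difference.

**Property 5.** *The roughness is finite and $\beta\ge\lfloor p/2\rfloor$, with equality if $[p,2p)\subseteq L$. In particular, $p\le3\beta$ when $p\ge2$.*

**Proof.** An ideal containing $t$ contains $t+S$. Since it is not $\mathbb Z$, it has a least element $\tau$, and it misses at most $|\mathbb Z_+\setminus S|$ points of $[\tau,\infty)$. The ideal $[0,\lfloor p/2\rfloor)\cup[p,\infty)$ differs from every half-line in at least $\lfloor p/2\rfloor$ points. If $[p,2p)\subseteq L$, an ideal with least element $0$ contains $[p,\infty)$. Then one of the choices $\tau=0$ and $\tau=p$ gives at most $\lfloor p/2\rfloor$ points. □

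**Theorem 6.** *If $g=1$, then $B^{\rm cl}=\Delta\beta$.*

**Proof.** Call an ideal *internal* if $[m+1,\infty)\subseteq I\subseteq[2,\infty)$, and let

$$\Lambda_I(\mathbf b)=\sum_{t\in T}b_t\big(\mathbb 1_I(t+1)-\mathbb 1_I(t)\big).$$

We first show that $\mathbf b$ can be covered exactly if and only if $\Lambda_I(\mathbf b)\ge0$ for all internal ideals.

The shift matrix has consecutive ones, as in the classical flow model [20], so integrality can be ignored. By Farkas' lemma, $\mathbf b$ can be covered exactly if and only if $\mathbf y\cdot\mathbf b\ge0$ for every $\mathbf y\in\mathbb R^T$ with non-negative sum on each shift. Put $Y(t)=\sum_{r\in T,\,r<t}y_r$. The condition on $\mathbf y$ says that $Y(t+\ell)\ge Y(t)$ for all $t\in\mathbb Z$ and $\ell\in L$. Moreover, $Y$ is constant for $t\le1$ and for $t\ge m+1$. So each set $\{t:Y(t)>\theta\}$ is $\emptyset$, $\mathbb Z$ or an internal ideal. Integration over $\theta$ expresses $\mathbf y\cdot\mathbf b$ as a non-negative combination of the values $\Lambda_I(\mathbf b)$. Conversely, $Y=\mathbb 1_I$ is admissible for every internal $I$. This proves the claim.

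For an internal ideal, a best $\tau$ in Definition 4 lies in $[2,m+1]$. Summation by parts gives

$$\Lambda_I(\mathbf b)=b_{\tau-1}-\sum_{t=2}^m\xi_t\big(\mathbb 1_I(t)-\mathbb 1_{[\tau,\infty)}(t)\big).\tag{1}$$

Thus $\Lambda_I(\mathbf b)\ge B-\Delta\beta$, and the floor $\Delta\beta$ is sufficient.

For the converse, take an ideal attaining $\beta$. Translate it and choose $m$ so that it is internal, and let $\tau$ be a best choice for it. Define $\mathbf b$ by $b_{\tau-1}=B$ and, for $2\le t\le m$, by $\xi_t=\Delta$ if $t\in I$ and $\xi_t=-\Delta$ otherwise. For every $t\in T$,

$$b_t-B=\Delta\Big(\big|I\triangle[t+1,\infty)\big|-\big|I\triangle[\tau,\infty)\big|\Big)\ge0,$$

because both sides have the same increments and vanish at $t=\tau-1$. Hence $\mathbf b\in U_\Delta$ for $D$ large enough. By (1), $\Lambda_I(\mathbf b)=B-\Delta\beta$, which is negative if $B<\Delta\beta$. □

## 4. Online policies

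An online manager can reduce the coverage only when shifts end. Shift ends must therefore be kept spread over the residue classes modulo $p$. The deviations disturb this spread, and the lengths not divisible by $p$ must be used to restore it. We show that this can be done in a time of order $\beta$.

### 4.1. Spreading the shift ends

Let $p\ge2$, let $N\ge5\beta/p+1$ be an integer, and put

$$K=\{n\bmod p:\ n\in S,\ n\le Np\}\subseteq\mathbb Z_p.$$

The roughness directly controls the growth of large sets under addition of $K$. Translation invariance extends this control to small sets.

**Property 7.** *Let $X\subseteq\mathbb Z_p$.*

*(i) If $|X|>p/5$, then $|X+K|\ge4p/5$.*

*(ii) If $|X|\le2p/5$, then $|X+K|\ge2|X|$.*

*(iii) If $|X|>p/5$, then $p-|X+K|\le(p-|X|)/2$.*

**Proof.** (i) View $X$ as a subset of $[0,p)$ and consider the ideal $I=X+S$. Each of the $N$ blocks $[ip,(i+1)p)$, $0\le i<N$, contains at least $|X|$ and at most $|X+K|$ elements of $I$. For any $\tau$, at least $N-1$ blocks lie entirely inside or entirely outside $[\tau,\infty)$. Therefore

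$$(N-1)\min\{|X|,\ p-|X+K|\}\le\beta\le(N-1)p/5,$$

and (i) follows.

(ii) Let $\rho$ be the minimum of $|X+K|/|X|$ over $0<|X|\le2p/5$. Suppose that $\rho<2$, and let $X$ be a largest set attaining it. By (i), $|X|\le p/5$. The translate $X'=X+1$ differs from $X$, so $|X|<|X\cup X'|\le2p/5$. Since $(X\cap X')+K$ is contained in both $X+K$ and $X'+K$,

$$|(X\cup X')+K|\le 2\rho|X|-|(X\cap X')+K|\le\rho\big(2|X|-|X\cap X'|\big)=\rho|X\cup X'|.$$

This contradicts the choice of $X$.

(iii) Let $Y=\mathbb Z_p\setminus(X+K)$. By (i), $|Y|\le p/5$. Applying (ii) to $-Y$ gives $|Y-K|\ge2|Y|$. As $Y-K$ is disjoint from $X$, we get $2|Y|\le p-|X|$. □

Call a vector $\mathbf n\in\mathbb Z_+^p$ *balanced* if $\max_rn_r\le2\min_rn_r$, and write $\bar n$ for its mean.

**Property 8.** *Let $\mathbf n$ be balanced, and place $n_r$ items in each class $r\in\mathbb Z_p$. Each item can be moved from its class $r$ to a class in $r+K$ so that every class receives $\lfloor\bar n\rfloor$ or $\lceil\bar n\rceil$ items.*

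**Proof.** By the supply–demand theorem [9], a fractional transport delivering $\bar n$ to every class exists if $\sum_{r\in X}n_r\le\bar n|X+K|$ for all $X$. Every $n_r$ lies between $\bar n/2$ and $2\bar n$. For $|X|\le p/5$ the inequality follows from Property 7(ii). For $|X|>p/5$, Property 7(iii) gives

$$\sum_{r\in X}n_r\le p\bar n-(p-|X|)\,\bar n/2\le\bar n|X+K|.$$

The integrality of network flows with integer bounds completes the proof. □

### 4.2. The policy

**Theorem 9.** *If $g=1$ and $p\ge2$, then $\Delta\max\{\beta,p\}\le B^{\rm on}\le\Delta(20\beta+9p)$.*

**Proof.** *Upper bound.* Let $B\ge\Delta(20\beta+9p)$, and let $N$ be the largest integer with $p(4N\Delta+1)\le B$. Then $N\ge5\beta/p+1$, so Property 8 applies.

We describe the policy in terms of *seats*. An open seat is occupied without interruption by consecutive shifts, so the coverage equals the number of open seats. A seat is *due* at $t$ if the last shift booked on it ends with period $t-1$.

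Divide time into epochs $[t_0+1,t_0+Np]$, where $t_0=0,Np,2Np,\dots$. At the start of each epoch we maintain the following invariant:

> There are $b_{t_0}$ open seats, all due in $[t_0+1,t_0+p]$. The number due at $t_0+r$ is $N\Delta+n_r$, where $\mathbf n$ is balanced.

Note that $\bar n=b_{t_0}/p-N\Delta\ge3N\Delta+1$. For $t_0=0$, the invariant is obtained by spreading $b_1$ seats as evenly as possible, using shifts of length $p$.

In an epoch, set aside $N\Delta$ seats of each class as a *reserve*, and apply Property 8 to the others. Suppose that a seat due at $t_0+r$ is sent to class $r+n$, with $n\in S$ and $n\le Np$. Book on it shifts of total length $n$. It is then due no later than $t_0+Np+p$. Add shifts of length $p$ until it is due in $[t_0+Np+1,t_0+Np+p]$. These bookings use no future information.

The reserve absorbs the deviations. At each period $t$ of the epoch, the reserve seats in the class of $t$ are due. Open $\xi_t$ further reserve seats if $\xi_t\ge0$, and close $-\xi_t$ of them otherwise. Then book a shift of length $p$ on every open reserve seat of this class. Each class is visited $N$ times in the epoch, so there are always enough seats to close. Hence the coverage is $b_t$ in every period.

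At the end of the epoch, the reserve of each class has changed by at most $N\Delta$. The entries of the new vector $\mathbf n$ therefore lie between $\lfloor\bar n\rfloor-N\Delta$ and $\lfloor\bar n\rfloor+1+N\Delta$. Since $\lfloor\bar n\rfloor\ge3N\Delta+1$, the new vector is balanced.

*Lower bound.* Theorem 6 gives $B^{\rm on}\ge\Delta\beta$. Now take an exact online policy for $m\ge p+2$, and let $2\le t\le p+1$. Consider the realization equal to $B$ everywhere except for $b_t=B+\Delta$. At least $\Delta$ agents must have $t$ as their last period. They start before $t$, so they are also scheduled in the constant realization $B$. In that realization all these agents, for $t=2,\dots,p+1$, are on duty in period 2. Thus $B\ge p\Delta$. □

The policy solves one transportation problem with $p$ sources and $p$ sinks per epoch. It does not need the value of $\beta$.

**Corollary 10.** *For every menu with $g=1$, $B^{\rm cl}\le B^{\rm on}\le47B^{\rm cl}$. The constant cannot be replaced by one smaller than 3.*

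**Proof.** If $p=1$, both floors are zero. Otherwise combine Theorems 6 and 9 with $p\le3\beta$. For $L=\{3,4,5\}$ we have $\beta=1$ and $B^{\rm on}\ge3\Delta$. □

## 5. Affine policies

The policy of Section 4 reacts to the imbalance of a whole epoch. An affine policy must treat each variation separately. Its floor turns out to be an average distance.

### 5.1. The least sufficient floor

**Definition 11.** For $n\in\mathbb Z$, let

$$d(n)=\min\Big\{\sum_{\ell\in L}|k_\ell|\,\ell:\ \sum_{\ell\in L}k_\ell\,\ell=n,\ \ \mathbf k\in\mathbb Z^L\Big\},$$

and put

$$\alpha=\min_{\ell\in L,\ i\ge0}\ \frac1\ell\sum_{n=i}^{i+\ell-1}d(n).$$

The function $d$ is symmetric and subadditive. It satisfies $d(n)\ge|n|$, with equality on $S$, so the second minimum is attained.

**Theorem 12.** *If $g=1$, then $B^{\rm af}=\lceil\Delta\alpha\rceil$.*

**Proof.** *Upper bound.* Let $z$ be the delay operator, $(zv)_t=v_{t-1}$, and put $\Sigma_\lambda=1+z+\dots+z^{\lambda-1}$. If $x^\lambda_t$ agents start a shift of length $\lambda$ at $t$, the coverage is $\sum_{\lambda\in L}\Sigma_\lambda x^\lambda$.

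Let $\ell$ and $i$ attain $\alpha$. For $n\in[i,i+\ell)$, write $n$ as a sum of terms $\pm\lambda$ attaining $d(n)$, with the positive terms first. All partial sums are non-negative. Telescoping along them writes $1-z^n$ as a sum of terms $\pm z^k(1-z^\lambda)$ with $k\ge0$. Averaging over $n$, we obtain polynomials $h_\lambda$ such that

$$1=\frac{z^i\Sigma_\ell}{\ell}+\sum_{\lambda\in L}h_\lambda(z)(1-z^\lambda),\qquad \alpha':=\sum_{\lambda\in L}\lambda\|h_\lambda\|_1\le\alpha.\tag{2}$$

Here $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. Set

$$x^\lambda_t=\Delta\|h_\lambda\|_1+(h_\lambda(z)\xi)_t+\mathbb 1_{\{\lambda=\ell\}}\,\frac{b_{t-i}-\Delta\alpha'}{\ell}.\tag{3}$$

This rule is affine and online, and it is non-negative when $B\ge\Delta\alpha$. Its constant terms cancel in the coverage. Since $\Sigma_\lambda\xi=(1-z^\lambda)b$, identity (2) shows that the coverage is $\mathbf b$.

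*Lower bound.* Let $H=\lceil M\alpha\rceil$ and $\psi(n)=\min\{d(n),H\}-\alpha$. Then $|\psi|\le H$, $\psi(0)=-\alpha$, and $|\psi(n+\ell)-\psi(n)|\le\ell$ for $\ell\in L$. Moreover, $\psi$ has a non-negative sum on each interval $[i,i+\ell)$ with $i\ge0$ and $\ell\in L$. This follows from the definition of $\alpha$ if $d\le H$ on the interval, and from $H\ge\ell\alpha$ otherwise.

Take $D>\Delta H$ and an exact affine policy $x_j(\mathbf b)=x_j^0+\sum_{t\in T}a_{jt}(b_t-B)$. The set $U_\Delta$ contains $\{B,B+1\}^m$, on which $0\le x_j\le B+1$. It follows that $a_{jt}=0$ for $t>\max\{f_j,1\}$, and that for $r,t\in T$

$$\sum_{j\ni r}x_j^0=B,\qquad\sum_{j\ni r}a_{jt}=\mathbb 1_{\{r=t\}},\qquad\sum_{t\in T}|a_{jt}|\le B+1.$$

Put $\theta_j=\sum_{t\in T}a_{jt}\sum_{r\in j\cap T}\psi(r-t)$. Then $\sum_j\theta_j=m\psi(0)=-m\alpha$.

For a shift $j\subseteq T$, consider the vector

$$b^j_t=B+\frac{\Delta}{\ell_j}\sum_{r\in j}\psi\big(r-\min\{t,f_j\}\big),\qquad t\in T.$$

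Its entries lie between $B$ and $B+\Delta H$. Its increments vanish for $t>f_j$. For $t\le f_j$ they have absolute value $\Delta|\psi(f_j+\ell_j-t)-\psi(f_j-t)|/\ell_j\le\Delta$. The constraints of $U_\Delta$ are totally unimodular, so $\mathbf b^j$ lies in the convex hull of $U_\Delta$. Therefore

$$0\le\ell_j\,x_j(\mathbf b^j)=\ell_jx_j^0+\Delta\theta_j.$$

Sum over $j\subseteq T$ and use $\sum_{j\subseteq T}\ell_jx_j^0\le mB$. At most $2M|L|$ shifts are left out, each with $|\theta_j|\le(B+1)MH$. We get $m(B-\Delta\alpha)\ge-2\Delta M^2|L|(B+1)H$. If $B$ is sufficient, this holds for all $m$, so $B\ge\Delta\alpha$. □

### 5.2. Affine vs online policies

We use the following consequence of the Alon–Roichman theorem [1]. There are constants $c,\varepsilon>0$ such that every $\mathbb Z_p$, $p\ge2$, has a subset $G\ni0$ with $|G|\le c\ln p$ and $|X+G|\ge(1+\varepsilon)|X|$ whenever $|X|\le p/2$.

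**Theorem 13.** *For every menu with $g=1$ and $p\ge2$, $B^{\rm af}=O(\log p)\,B^{\rm cl}$. For every large $p$ there is a menu with $g=1$ and $p\in L\subseteq[p,2p)$ for which $B^{\rm af}=\Omega(\log p)\,B^{\rm on}$. The implied constants are absolute.*

**Proof.** Take $N=\lceil5\beta/p\rceil+1$, so that $Np\le11\beta$, and let $k=\lceil\log_2p\rceil$. By Property 7(i) and (ii), the $k$-fold sum $K+\dots+K$ has more than $p/2$ elements. The $2k$-fold sum is then $\mathbb Z_p$, so $S$ contains every integer $n\ge2kNp$. Hence $\alpha\le2kNp+p=O(\beta\log p)$.

For the second claim, view $G$ as a subset of $[0,p)$ and take $L=p+G$. The set $G$ lies in no proper subgroup, so $g=1$. Given an ideal $I$, let $X_i$ be the set of classes of $I\cap[ip,(i+1)p)$, and let $Y_i$ be its complement. Then

$$X_i\subseteq X_{i+1},\qquad X_i+G\subseteq X_{i+2},\qquad Y_{i+2}-G\subseteq Y_i.$$

Let $i_0$ be the first index with $|X_i|>p/2$. For $i<i_0$ we have $|X_{i-2}|\le|X_i|/(1+\varepsilon)$. For $i\ge i_0$ we have $|Y_{i+2}|\le|Y_i|/(1+\varepsilon)$. Summing the geometric series gives $|I\triangle[i_0p,\infty)|=O(p)$. By Corollary 10, $B^{\rm on}=O(\Delta p)$.

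On the other hand, $d(n)\le kp$ implies that $n$ is a sum of at most $k$ elements of $L\cup(-L)$. The number of such integers is at most

$$\binom{2|L|+k}{k}\le\Big(\frac{e(2|L|+k)}{k}\Big)^k.$$

For $k=\lfloor c'\ln p\rfloor$, with a small constant $c'>0$ and $p$ large, this is at most $\sqrt p$. So $d>kp$ on at least half of every interval of length at least $p$. Thus $\alpha=\Omega(p\log p)$. □

With only two lengths, the three floors are much closer.

**Corollary 14.** *Let $L=\{p,q\}$, where $2\le p<q$ are coprime. Then*

$$\Delta\Big(\frac{pq}{4}+O(q)\Big)=B^{\rm cl}\le B^{\rm on}\le B^{\rm af}=\Delta\Big(\frac{pq}{2}+O(q)\Big).$$

**Proof.** *The value of $\beta$.* For an ideal $I$ and $i\in\mathbb Z_p$, let $v_i$ be the least element of $I$ congruent to $iq$ modulo $p$. This class contributes $|v_i-\tau|/p$ points to $I\triangle[\tau,\infty)$, up to an error smaller than 1. Since $v_{i+1}\le v_i+q$ cyclically, consecutive values in sorted order differ by at most $q$. The sum $\sum_i|v_i-\tau|$ is least at a median, where it is at most $q\lfloor p^2/4\rfloor$. Equality holds for $I=S$. Hence

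$$\big|\beta-q\lfloor p^2/4\rfloor/p\big|\le p.\tag{4}$$

*The value of $\alpha$.* Let $\{\ell,\ell'\}=\{p,q\}$. Suppose that $|n|<q$ and $n\equiv k\ell'\pmod\ell$, with $|k|\le\ell/2$. Then $d(n)$ is the minimum of $|k'|\ell'+|n-k'\ell'|$ over $k'\equiv k \pmod \ell$, so $|d(n)-2|k|\ell'|<q$. The average of $d$ on $[0,p)$ is therefore $pq/2+O(q)$. Any interval of length $\ell$ has a permutation $n\mapsto n'$ with $n'-n\equiv\lfloor\ell/2\rfloor\ell'\pmod\ell$. Since $d(n)+d(n')\ge d(n'-n)\ge pq-2q$, we get $\alpha\ge pq/2-q$.

*Integrality.* It remains to round policy (3). We round cumulative variables, as is customary in cyclic staffing [2,3]. The Euclidean algorithm gives $a_p,a_q\in\mathbb Z[z]$ with $a_p\Sigma_p+a_q\Sigma_q=1$. Define $V$ by $V_0=0$ and $(1-z)V=a_qx^p-a_px^q$. Since $\Sigma_px^p+\Sigma_qx^q=b$ for all $t\le m$,

$$x^p=a_pb+(1-z^q)V,\qquad x^q=a_qb-(1-z^p)V.$$

Replace $V$ by $\lfloor V\rfloor$ in these formulas. The coverage is unchanged and the policy remains online. Each entry becomes an integer and moves by less than 1, so it stays non-negative. □

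## 6. Menus with a common divisor

We now allow any $g$. Every shift covers the residue classes modulo $g$ equally often, so a fluctuation of period $g$ cannot be followed for long. We show that, in a large center, this is the only source of long-run cost. Put $\omega_i=\min\{w^oi,\ w^u(g-i)\}$ for $0\le i\le g$, and

$$\kappa=\frac1g\max\Big\{\sum_{i\text{ odd}}\omega_i,\ \sum_{i\text{ even}}\omega_i\Big\}.\tag{5}$$

A *cyclic profile* is a vector $\mathbf v\in\mathbb Z^g$ with $|v_r-v_{r-1}|\le\Delta$, where indices are taken modulo $g$. Any two of its entries differ by at most $\Delta\lfloor g/2\rfloor$. Let $\Phi(\mathbf v)=\min_c\sum_r\phi(v_r-c)$.

**Property 15.** *The minimum defining $\Phi(\mathbf v)$ is attained at an entry of $\mathbf v$. Moreover, $\Phi(\mathbf v)=\mathbf y\cdot\mathbf v$ for some $\mathbf y$ with $\sum_ry_r=0$ and $-w^o\le y_r\le w^u$. The maximum of $\Phi$ over cyclic profiles is $g\kappa\Delta$.*

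**Proof.** The case $g=1$ is trivial. Otherwise sort the entries, and let $\gamma_i$ be the gap between those of rank $i$ and $i+1$. A unit of this gap costs $w^oi$ if it lies below $c$, and $w^u(g-i)$ if it lies above. The first cost increases with $i$ and the second decreases. So a suitable entry $c$ selects the cheaper option for all gaps, and $\Phi(\mathbf v)=\sum_i\omega_i\gamma_i$. The vector $\mathbf y$ is obtained by assigning $\omega_{i-1}-\omega_i$ to the entry of rank $i$.

A cycle is connected, and remains so after one vertex is deleted. Hence a cyclic profile satisfies $\gamma_i\le\Delta$ and $\gamma_i+\gamma_{i+1}\le\Delta$. Up to scaling, these inequalities and $\gamma\ge0$ describe the stable set polytope of a path. Thus $\Phi(\mathbf v)\le\Delta\sum_{i\in E}\omega_i$, where $E\subseteq\{1,\dots,g-1\}$ is a set of maximum weight without two adjacent indices.

Choose $E$ with $\max E-\min E$ least. Suppose that two successive elements differ by more than 2. As $\omega$ is unimodal, either the lower part of $E$ can be moved up by one or the upper part down by one without losing weight. This contradicts the choice of $E$. So all elements of $E$ have the same parity, and $\Phi(\mathbf v)\le g\kappa\Delta$.

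For equality, take gaps equal to $\Delta$ on the better parity and to $0$ on the other. Arrange the ranks around the cycle in the order $1,3,5,\dots,6,4,2$. □

An online manager does not know whether a variation belongs to a trend or to a periodic fluctuation. The next property allows this distinction to be postponed with a bounded backlog.

**Property 16.** *Let $\mathbf Q,\boldsymbol\xi\in\mathbb Z^g$ satisfy $\|\mathbf Q\|_\infty\le2D$ and $\|\boldsymbol\xi\|_\infty\le\Delta$. Put $\mathbf P=\mathbf Q+\boldsymbol\xi$ and assume $|\sum_rP_r|\le2D$. Then there is $\boldsymbol\eta\in\mathbb Z^g$ with $\sum_r\eta_r=0$, $\|\boldsymbol\eta\|_\infty\le\Delta$ and $\|\mathbf P-\boldsymbol\eta\|_\infty\le2D$.*

**Proof.** Each $\eta_r$ must lie between $\max\{-\Delta,P_r-2D\}$ and $\min\{\Delta,P_r+2D\}$. This interval has integer ends and contains $\xi_r$. By symmetry, it suffices to show that the lower ends have a non-positive sum.

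Let $E=\{r:P_r-2D>-\Delta\}$ and $k=|E|$. If $2k\le g$, the sum is at most $k\Delta-(g-k)\Delta\le0$. If $2k\ge g+1$, we use $P_r+\Delta\ge-2D$ to bound the sum by

$$\sum_rP_r-2Dk-\sum_{r\notin E}(P_r+\Delta)\le2D\big(1-k+(g-k)\big)\le0.\qquad\square$$

**Theorem 17.** *Let $L$ be any menu, and let $\beta'$ be the roughness of the menu $L/g$.*

*(i) If $2D\ge\Delta\lfloor g/2\rfloor$, then $W^{\rm cl}\ge\kappa\Delta m-C$, where $C$ does not depend on $m$.*

*(ii) If $B\ge2gD+g(g+1)(47\beta'+1)\Delta$, then $W^{\rm on}\le\kappa\Delta m$.*

*Under both conditions, $W^{\rm cl}/m$ and $W^{\rm on}/m$ tend to $\kappa\Delta$ as $m\to\infty$.*

**Proof.** (i) Take a cyclic profile $\mathbf v$ maximizing $\Phi$, translated so that its least entry is $B$, and its vector $\mathbf y$ from Property 15. Extend both periodically. The extension $\mathbf b$ of $\mathbf v$ belongs to $U_\Delta$.

Let $\mathbf x$ be a best schedule for $\mathbf b$. Then $x_j\le B+2D$ for all $j$, since otherwise decreasing $x_j$ would reduce the cost. As $\phi(v)\ge y_tv$ for all $v$,

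$$R_{\mathbf{xb}}\ge\sum_{t\in T}y_tb_t-\sum_{j\in J}x_j\sum_{t\in j\cap T}y_t.$$

The first sum differs from $\kappa\Delta m$ by a bounded amount. The inner sum vanishes when $j\subseteq T$, because $g$ divides $\ell_j$. The other shifts number at most $2M|L|$ and contribute a bounded amount.

(ii) We first choose a target coverage $\mathbf s$ online, and then realize it exactly.

For $k\ge0$, block $k$ consists of the periods $kg+1,\dots,kg+g$. Let $\boldsymbol\xi^k$ be the vector of its increments $\xi_t$. Put $\mathbf Q^0=\boldsymbol\eta^0=\mathbf 0$. At the end of block $k-1$, use Property 16 to choose $\boldsymbol\eta^k$, and set

$$\mathbf Q^k=\mathbf Q^{k-1}+\boldsymbol\xi^{k-1}-\boldsymbol\eta^k.$$

The property applies because the entries of $\mathbf Q^{k-1}+\boldsymbol\xi^{k-1}$ sum to $b_{kg}-b_1$.

The partial sums $v^k_r=\eta^k_1+\dots+\eta^k_r$ form a cyclic profile with $v^k_g=0$. Let $c^k$ be an entry attaining $\Phi(\mathbf v^k)$, and define

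$$s_{kg+r}=b_{kg+r}-(v_r^k-c^k),\qquad 1\le r\le g.$$

With this coverage, block 0 costs nothing and every other block costs at most $g\kappa\Delta$. The total is at most $\kappa\Delta m$.

To realize $\mathbf s$, put $s_0=b_1$. Both $|c^k|$ and $|v^k_r-c^k|$ are at most $g\Delta/2$. Hence $|s_t-s_{t-1}|\le\Delta':=(g+1)\Delta$. Moreover,

$$\sum_{i=0}^k(s_{ig+r}-s_{ig+r-1})=Q_r^k+\xi_r^k+\mathbb 1_{\{r=1\}}\,c^k,\tag{6}$$

and the right-hand side has absolute value at most $2D+\Delta'$.

Split $\mathbf s$ into $g$ integer sequences. Each starts from at least $\lfloor B/g\rfloor$, and the $r$th receives the increments of $\mathbf s$ at the periods congruent to $r$ modulo $g$. By (6) and the assumption on $B$, each sequence stays at or above $47\Delta'\beta'$.

The $r$th sequence is constant on the intervals $[r+kg,\,r+(k+1)g)$. Regard these intervals as single periods. The shifts starting at periods congruent to $r$ then have the menu $L/g$, whose greatest common divisor is 1. By Theorem 6 and Corollary 10, with $\Delta'$ in place of $\Delta$, an online policy covers the sequence exactly. The sum of the $g$ policies is online and has coverage $\mathbf s$. □

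Since $\kappa>0$ for $g>1$, a sufficient floor exists if and only if $g=1$.

## 7. Economical analysis

Table 1 evaluates (5) with the 15-minute periods and the unit costs $w^u=10$ € and $w^o=5$ € of [15]. The figures hold under the conditions of Theorem 17. They do not re-evaluate the instances of [15], which concern a single day with a varying nominal level.

**Table 1.** Worst-case long-run reallocation cost per period.

| Shift lengths | $g$ | Cost (€) |
|---|---|---|
| 8 h | 32 | $26.72\,\Delta$ |
| 4 h, 8 h | 16 | $13.44\,\Delta$ |
| 4 h, 6 h, 8 h | 8 | $6.88\,\Delta$ |
| 2 h | 8 | $6.88\,\Delta$ |
| 7 h, 8 h | 4 | $3.75\,\Delta$ |
| 7 h 30 min, 8 h | 2 | $2.50\,\Delta$ |
| 7 h 45 min, 8 h | 1 | $0$ |

By Property 2, a two-stage plan pays at least $20D/3$ € per period with any of these menus. Intraday decisions replace a cost governed by the size of the deviations with one governed by their speed. In this regime short shifts have no advantage of their own: shifts of 7 and 8 hours do better than shifts of 4, 6 and 8 hours.

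The size needed to reach zero cost does depend on the details of the menu. For the last row, (4) shows that even a clairvoyant manager needs a floor above $216\Delta$. If every length from 4 to 8 hours is allowed, Property 5 gives $B^{\rm cl}=8\Delta$. For that menu, the interval $[16,32)$ in Definition 11 gives $B^{\rm af}\le\lceil23.5\Delta\rceil$.

A wage of $c<w^u$ per agent and period is easily included. The total cost equals $c\sum_tb_t$ plus the reallocation cost with unit costs $w^u-c$ and $w^o+c$. Our results then describe the excess over the wages of the required hours. Wages that are not proportional to the shift length are not covered.

## 8. Conclusions

We examined the reallocation that remains in a round-the-clock flexible call center when shifts are staffed at their start. Under the conditions of Theorem 17, its long-run cost depends on the menu only through the greatest common divisor of the lengths. When that divisor is 1, reallocation can be avoided above a critical floor. Foresight lowers this floor by at most a constant factor, while affine policies may raise it by a logarithmic one.

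The best constant in Corollary 10 lies between 3 and 47, and we have not determined it. The exact long-run cost also remains open for small centers, for shifts that must be announced in advance, and for the uncertainty set of [15] that adds a cardinality budget.
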